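\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Sharp bounds for minimal linear aberration and the corner cut polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimal linear aberration is the least average weighted degree of a saturated polynomial model that a design with $n$ runs in $d$ factors can identify. Berstein, Maruri-Aguilar, Onn, Riccomagno and Wynn placed it in an interval of length $2$, and known lattice point inequalities shorten this to $1/2$. We place it in an interval of length $1/(d+1)$, for all sample sizes and all weights, and give a second error bound which tends to zero as the sample size grows. The lower endpoint is attained, and neither error constant can be reduced in any dimension. The same method encloses the corner cut polytope between two translates of an explicit surface and gives the high-dimensional estimability rate.
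\end{abstract}

\section{Introduction}

A design with $n$ runs usually supports many polynomial models with $n$ terms, and an experimenter will want one of low degree. The Gr\"obner basis method of Pistone and Wynn (1996) produces such models. Berstein \textit{et al}.\ (2010) showed that they minimise an average weighted degree, which they named linear aberration, and they bounded the least value it can take over all designs. Our aim is to replace those bounds by sharp ones.

Throughout, $d\geq2$ and $n\geq1$. A \emph{model} of size $n$ is a set $L\subset\mathbb Z_{\geq0}^d$ of $n$ exponents. A design $D\subset\mathbb R^d$ with $n$ points \emph{identifies} $L$ if the matrix $[x^\alpha]_{x\in D,\alpha\in L}$ is invertible. A \emph{weight vector} $w$ has positive entries with sum one. We write $g(w)=(w_1\cdots w_d)^{1/d}$ and $\|w\|^2=\sum_iw_i^2$.

\begin{definition}
The centroid of $L$ is $m_L=\frac1n\sum_{\alpha\in L}\alpha$, and its linear aberration is $A(w,L)=w^Tm_L$. The minimal aberration $A^*(w,n)$ is the least value of $A(w,L)$ over all designs with $n$ points and all models they identify.
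\end{definition}

By comparing a model with a simplex of volume $n$, Berstein \textit{et al}.\ (2010) proved
\begin{equation}\label{eq_old}
A_S-1\leq A^*(w,n)\leq A_S+1,\qquad A_S=\frac{d}{d+1}\,(n\,d!)^{1/d}g(w).
\end{equation}
Results from other fields give somewhat more. At least $t^d/(d!\prod_iw_i)$ exponents satisfy $w^T\alpha\leq t$, see Beged-Dov (1972). The Lieb--Thirring inequality for the harmonic oscillator states that $\sum_\alpha(t-\frac12-w^T\alpha)_+\leq t^{d+1}/((d+1)!\prod_iw_i)$ for $t\geq0$, see de la Bret\`eche (1999) and Laptev (1999). Together these yield
\begin{equation}\label{eq_classical}
A_S-\tfrac12\leq A^*(w,n)\leq A_S.
\end{equation}

Finer results are available in special situations. For $d=2$, Larson (2019) adds a remainder term to the oscillator inequality and derives asymptotic expansions. For fixed $d$ and fixed weights satisfying Diophantine conditions, the lattice point count has very accurate asymptotics, see Skriganov (2026) and the references there. Closest to our results on centroids is the preprint arXiv:2612.13339. It minimises the product of the coordinate sums of a set of positive lattice points whose size is a binomial coefficient, and gives bounds for other sizes.

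We define a number $B(w,n)$ through a one-dimensional integral and prove that, for all $d$, $w$ and $n\geq2$,
\[
0\leq A^*(w,n)-B(w,n)\leq\frac1{d+1}\min\left\{1,\ \frac{d\,\|w\|^2}{8A^*(w,n)}\right\}.
\]
The resulting interval always lies strictly inside (\ref{eq_classical}). Its length tends to zero as $n\to\infty$. It also tends to zero as $d\to\infty$, uniformly in $n$ and $w$.

Section \ref{sec_stair} recalls corner cuts and proves the identity on which the paper rests. Section \ref{sec_main} contains the bounds (Theorem \ref{th_main}), the enclosure of the corner cut polytope (Theorem \ref{th_surface}) and the asymptotic rates. Numerical comparisons are in Section \ref{sec_ex}, and Section \ref{sec_disc} discusses the scope of the results. Some calculations are left to two appendices.

\section{Staircases and the corner cut polytope}\label{sec_stair}

Let $e_1,\ldots,e_d$ be the unit vectors. A model $L$ is a \emph{staircase} if $\alpha-e_i\in L$ whenever $\alpha\in L$ and $\alpha_i>0$. It is a \emph{corner cut} if a hyperplane strictly separates it from the rest of $\mathbb Z^d_{\geq0}$. A design is \emph{generic} if it identifies every corner cut of its size. Almost all designs are generic, and they share one state polytope, the corner cut polytope
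\[
CC(n,d)=\operatorname{conv}\{n\,m_L: L\text{ is a corner cut of size }n\},
\]
see Onn and Sturmfels (1999). We work with the scaled polyhedron
\[
\Pi(n,d)=\tfrac1nCC(n,d)+\mathbb R^d_{\geq0}.
\]
The first lemma collects facts from Onn and Sturmfels (1999) and Berstein \textit{et al}.\ (2010) in the form we need.

\begin{lemma}\label{lem_min}
Let $L$ consist of $n$ exponents of least weight $w^T\alpha$, with ties broken arbitrarily. Then $L$ is a staircase and $A(w,L)=A^*(w,n)$. Every generic design attains this value, and
\[
\Pi(n,d)=\{x\in\mathbb R^d: w^Tx\geq A^*(w,n)\text{ for every weight vector }w\}.
\]
\end{lemma}

\begin{proof}
Lowering a coordinate lowers the weight, so $L$ is a staircase. No model of size $n$ has smaller aberration. There are finitely many staircases of size $n$, so the minimum over all models and the minimum over corner cuts are both continuous in $w$. They agree when the $w_i$ are rationally independent, because $L$ is then a corner cut. Hence they always agree, and a generic design attains their common value $A^*(w,n)=\min_{x\in\Pi(n,d)}w^Tx$. Finally, a point outside $\Pi(n,d)$ is strictly separated from it by a nonnegative vector, and by continuity also by a positive one.
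\end{proof}

For real $y>-1$ put
\[
P(y)=\binom{y+d}{d}=\prod_{j=1}^d\Big(1+\frac yj\Big).
\]
The beta integral gives
\begin{equation}\label{eq_beta}
d\int_0^1u^y(1-u)^{d-1}\,du=\frac1{P(y)}.
\end{equation}
For an integer $r\geq0$, the \emph{full model} of degree $r$ is $\{\alpha:\sum_i\alpha_i\leq r\}$. It has size $P(r)$, and each coordinate of its centroid is $r/(d+1)$.

Now let $L$ be any staircase of size $n$. For $\alpha\in L$, let $\alpha^{(i)}$ be the last element of $L$ in the sequence $\alpha,\alpha+e_i,\alpha+2e_i,\ldots$ By a \emph{path} we mean a $C^1$ map $\rho:(0,\infty)\to(0,1)^d$ with $\rho_j'<0$, $\rho_j(0+)=1$ and $\rho_j(\infty)=0$ for each $j$. Given a path, define $nd$ positive functions of $\beta\in(0,\infty)$ by
\begin{equation}\label{eq_T}
T_{i,\alpha}=d\,|\rho_i'|\,\rho^{\alpha^{(i)}}\prod_{j\neq i}(1-\rho_j),\qquad 1\leq i\leq d,\quad\alpha\in L.
\end{equation}
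Let $U$ be their arithmetic mean and $V$ their geometric mean. The next lemma shows that the integral of $U$ depends only on the size of $L$, while $V$ depends on $L$ only through its centroid.

\begin{lemma}\label{lem_id}
For every staircase $L$ of size $n$ with centroid $m$, and every path,
\begin{enumerate}
\item[i)] $\displaystyle\int_0^\infty U\,d\beta=\frac1n$;
\item[ii)] $\displaystyle V=d\prod_{j=1}^d\Big(|\rho_j'|\,(1-\rho_j)^{d-1}\rho_j^{(d+1)m_j}\Big)^{1/d}$;
\item[iii)] $\displaystyle\int_0^\infty V\,d\beta\leq\frac1n$, with equality if and only if $\rho_1=\cdots=\rho_d$ and $L$ is a full model.
\end{enumerate}
\end{lemma}

\begin{proof}
i) Consider the polynomial
\[
G(\rho)=\prod_{j=1}^d(1-\rho_j)\sum_{\alpha\in L}\rho^\alpha .
\]
For fixed $i$, the staircase is a disjoint union of segments $\{\gamma,\gamma+e_i,\ldots,\gamma+(\ell-1)e_i\}$ with $\gamma_i=0$. Such a segment contributes $\rho^\gamma(1-\rho_i^\ell)$ to $(1-\rho_i)\sum_\alpha\rho^\alpha$. The derivative of this contribution in $\rho_i$ is $-\ell\rho^{\gamma+(\ell-1)e_i}$, and all $\ell$ points of the segment have $\alpha^{(i)}=\gamma+(\ell-1)e_i$. Therefore
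\begin{equation}\label{eq_russo}
-\frac{\partial G}{\partial\rho_i}=\prod_{j\neq i}(1-\rho_j)\sum_{\alpha\in L}\rho^{\alpha^{(i)}}.
\end{equation}
So the derivative of $G$ along the path is $nU$. Since $G(1,\ldots,1)=0$ and $G(0,\ldots,0)=1$, claim i) follows.

ii) On a segment the $i$th coordinates of the points $\alpha$ add up to $\ell(\ell-1)/2$, and those of the points $\alpha^{(i)}$ add up to $\ell(\ell-1)$. The other coordinates agree. Hence $\frac1n\sum_\alpha\alpha^{(i)}=m+m_ie_i$, and
\begin{equation}\label{eq_avg}
\frac1{nd}\sum_{i=1}^d\sum_{\alpha\in L}\alpha^{(i)}=\frac{d+1}{d}\,m.
\end{equation}
Taking the geometric mean in (\ref{eq_T}) gives ii).

iii) The inequality holds because $V\leq U$. By continuity, equality holds exactly when all the functions $T_{i,\alpha}$ coincide. They do coincide if the $\rho_j$ are equal and $L$ is the full model of degree $r$, since every $\alpha^{(i)}$ then has total degree $r$.

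Conversely, suppose that they coincide, and take $\alpha\in L$ of largest total degree $r$. Then $\alpha^{(i)}=\alpha$ for all $i$, so $\rho_i'/(1-\rho_i)$ does not depend on $i$. The functions $\log(1-\rho_i)$ thus differ by constants. They all vanish at infinity, so the $\rho_i$ are equal. It now follows from (\ref{eq_T}) that $\gamma^{(i)}$ has total degree $r$ for every $\gamma\in L$ and every $i$. Hence $\gamma+e_i\in L$ whenever $\gamma\in L$ has degree below $r$, and $L$ is full.
\end{proof}

The number $G(\rho)$ is the probability that a vector of independent geometric variables falls in $L$, and (\ref{eq_russo}) is a version of the differentiation formula of Margulis (1974) and Russo (1981). Part i) expresses the fact that an increasing random path leaves $L$ exactly once. A related device, a random divisibility chain which meets an antichain at most once, is used for primitive sets by Alexeev \textit{et al}.\ (2026).

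\section{Locating the minimal aberration}\label{sec_main}

We use Lemma \ref{lem_id} with two paths. One is adapted to the weights and bounds the aberration from both sides. The other is adapted to the centroid and bounds the polytope.

\subsection{Two-sided bounds for the aberration}

For $x>-1/(d+1)$ let
\begin{equation}\label{eq_F}
F_w(x)=d\,g(w)\int_0^\infty e^{-\beta((d+1)x+1)/d}\prod_{j=1}^d\big(1-e^{-\beta w_j}\big)^{1-1/d}\,d\beta .
\end{equation}
This function is continuous and decreases strictly from $+\infty$ to $0$.

\begin{definition}
$B(w,n)$ is the unique solution of $F_w(x)=1/n$.
\end{definition}

For equal weights, the substitution $u=e^{-\beta/d}$ and (\ref{eq_beta}) give $F_w(x)=1/P((d+1)x)$. In that case
\begin{equation}\label{eq_equal}
B(w,n)=\frac{k}{d+1},\qquad\text{where $k\geq0$ is the real solution of }\binom{k+d}{d}=n.
\end{equation}

The upper bounds require a reverse form of the inequality between arithmetic and geometric means. It comes from the following estimate, proved in Appendix A.

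\begin{lemma}\label{lem_elem}
If $s>0$ and $\dfrac{s}{e^s-1}\leq z\leq\dfrac{se^s}{e^s-1}$, then $z-1-\log z\leq\min\{s,\,s^2/8\}$.
\end{lemma}

\begin{theorem}\label{th_main}
Let $w$ be a weight vector, let $A^*=A^*(w,n)$ be the minimal aberration of a generic design with $n$ points in $\mathbb R^d$, and let $B=B(w,n)$. Then
\begin{equation}\label{eq_main1}
A_S-\frac12\;<\;B\;\leq\;A^*\;\leq\;B+\frac1{d+1}\;<\;A_S
\end{equation}
and
\begin{equation}\label{eq_main2}
A^*\,(A^*-B)\leq\frac{d\,\|w\|^2}{8(d+1)}.
\end{equation}
Equality $A^*=B$ holds if and only if the weights are equal and $n$ is the size of a full model. For each $d$, neither the term $1/(d+1)$ in the upper bound for $A^*$ nor the constant in (\ref{eq_main2}) can be reduced.
\end{theorem}

\begin{proof}
Take $L$ as in Lemma \ref{lem_min} and the path $\rho_j=e^{-\beta w_j}$. By Lemma \ref{lem_id} ii),
\begin{equation}\label{eq_VF}
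F_w(x)=\int_0^\infty V(\beta)\,e^{\beta(d+1)(A^*-x)/d}\,d\beta .
\end{equation}

\emph{Lower bound.} Lemma \ref{lem_id} iii) gives $F_w(A^*)\leq1/n$, that is $A^*\geq B$. It also gives the stated case of equality.

\emph{Comparison of $U$ and $V$.} Let $t$ be the largest weight of an exponent in $L$. Since $\alpha^{(i)}\in L$ and $\alpha^{(i)}+e_i\notin L$,
\begin{equation}\label{eq_window}
t-w_i\leq w^T\alpha^{(i)}\leq t.
\end{equation}
We can write $T_{i,\alpha}=Cz_{i,\alpha}$, where
\[
C=\frac d\beta\,e^{-\beta t}\prod_{j=1}^d(1-e^{-\beta w_j}),\qquad
z_{i,\alpha}=\frac{\beta w_i}{e^{\beta w_i}-1}\,e^{\beta(t-w^T\alpha^{(i)})}.
\]
By (\ref{eq_window}), Lemma \ref{lem_elem} applies to $z_{i,\alpha}$ with $s=\beta w_i$. Let a bar denote the average over the pairs $(i,\alpha)$. The factor $C$ cancels from $U/V$, and $\log\bar z\leq\bar z-1$, so
\begin{equation}\label{eq_ratio}
\log\frac UV=\log\bar z-\overline{\log z}\leq\overline{z-1-\log z}
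\leq\min\left\{\frac\beta d,\ \frac{\beta^2\|w\|^2}{8d}\right\}.
\end{equation}

\emph{First upper bound.} If $A^*=0$ it holds because $B>-1/(d+1)$. Otherwise Lemma \ref{lem_id} i), (\ref{eq_ratio}) and (\ref{eq_VF}) give
\[
\frac1n=\int_0^\infty U\,d\beta\leq\int_0^\infty Ve^{\beta/d}\,d\beta=F_w\Big(A^*-\frac1{d+1}\Big),
\]
and so $A^*-1/(d+1)\leq B$.

\emph{Second upper bound.} Let $\mathrm E$ denote expectation when $\beta$ has the probability density $nU$. This density is bounded and decays exponentially, so its moments are finite. Put $\delta=(d+1)(A^*-B)/d$. Using (\ref{eq_VF}) at $x=B$, then (\ref{eq_ratio}) and Jensen's inequality,
\[
1=\mathrm E\Big(e^{\beta\delta}\,\frac VU\Big)\geq\exp\Big(\delta\,\mathrm E(\beta)-\frac{\|w\|^2}{8d}\,\mathrm E(\beta^2)\Big).
\]
Thus
\begin{equation}\label{eq_delta}
\delta\,\mathrm E(\beta)\leq\frac{\|w\|^2}{8d}\,\mathrm E(\beta^2).
\end{equation}
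To compare the two moments, note that by (\ref{eq_window})
\[
\frac{T_{i,\alpha}'}{T_{i,\alpha}}=\sum_{j\neq i}\frac{w_j}{e^{\beta w_j}-1}-w_i-w^T\alpha^{(i)}\leq\frac{d-1}\beta-t.
\]
The same bound then holds for $U'/U$, so $(\beta^2U)'\leq((d+1)\beta-t\beta^2)U$. Integration over $(0,\infty)$ gives $t\,\mathrm E(\beta^2)\leq(d+1)\mathrm E(\beta)$. With (\ref{eq_delta}) this yields
\[
t\,(A^*-B)\leq\frac{\|w\|^2}8 .
\]
Finally $t\geq(d+1)A^*/d$ by (\ref{eq_avg}) and (\ref{eq_window}). This proves (\ref{eq_main2}).

\emph{Comparison with $A_S$.} Apply $se^{-s/2}<1-e^{-s}<s$ to each factor in (\ref{eq_F}) and evaluate the resulting gamma integrals. We obtain
\[
\frac1n\left(\frac{A_S}{x+\frac12}\right)^d<F_w(x)<\frac1n\left(\frac{A_S}{x+\frac1{d+1}}\right)^d .
\]
At $x=B$ these are the two outer inequalities of (\ref{eq_main1}).

The examples showing that the constants cannot be reduced are given in Appendix B.
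\end{proof}

Solving the quadratic inequality (\ref{eq_main2}) gives an upper bound in terms of $B$ alone:
\begin{equation}\label{eq_explicit}
A^*\leq\frac12\left(B+\sqrt{B^2+\frac{d\,\|w\|^2}{2(d+1)}}\,\right).
\end{equation}

\subsection{Enclosing the state polytope of a generic design}

Berstein \textit{et al}.\ (2010) approximate the lower boundary of $\Pi(n,d)$ by a surface $\prod_i(x_i+a)=b$, with $a$ and $b$ fitted by interpolation and without an error bound for the fit. Replacing the linear factors by binomial coefficients gives a surface whose error can be controlled. Let
\[
K(n,d)=\left\{x\in\mathbb R^d_{\geq0}:\ \prod_{i=1}^d\binom{(d+1)x_i+d}{d}\geq n^d\right\}.
\]
Since $\log P$ is concave and increasing, $K(n,d)$ is convex and is closed under adding nonnegative vectors. Write $\mathbf 1=(1,\ldots,1)$.

\begin{theorem}\label{th_surface}
\begin{enumerate}
\item[i)] The centroid $m$ of any model $L$ of size $n$ satisfies
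\begin{equation}\label{eq_prod}
\prod_{i=1}^d\binom{(d+1)m_i+d}{d}\geq n^d,
\end{equation}
with equality if and only if $L$ is a full model.
\item[ii)] For every weight vector, $B(w,n)\leq\min_{x\in K(n,d)}w^Tx\leq A^*(w,n)$.
\item[iii)] $K(n,d)+\frac1{d+1}\mathbf 1\ \subseteq\ \Pi(n,d)\ \subseteq\ K(n,d)$.
\end{enumerate}
\end{theorem}

\begin{proof}
i) If $L$ is not a staircase, some $\alpha\in L$ can be replaced by an exponent $\alpha-e_i\notin L$. This strictly lowers the left side of (\ref{eq_prod}), and finitely many such steps lead to a staircase. So we may assume that $L$ is a staircase.

Put $y_j=(d+1)m_j$ and define $\rho_j(\beta)\in(0,1)$ by
\[
d\,P(y_j)\int_0^{\rho_j(\beta)}u^{y_j}(1-u)^{d-1}\,du=e^{-\beta}.
\]
By (\ref{eq_beta}) and the inverse function theorem this is a path. Differentiation gives
\[
|\rho_j'|\,(1-\rho_j)^{d-1}\rho_j^{y_j}=\frac{e^{-\beta}}{d\,P(y_j)},
\]
so $V=e^{-\beta}\prod_jP(y_j)^{-1/d}$ by Lemma \ref{lem_id} ii). Lemma \ref{lem_id} iii) now gives (\ref{eq_prod}), and shows that equality forces $L$ to be full. For the full model of degree $r$ every $y_j$ equals $r$, and equality holds.

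ii) The second inequality follows from i). For the first, let $x\in K(n,d)$ and $\rho_j=e^{-\beta w_j}$. H\"older's inequality and (\ref{eq_beta}) give
\begin{align*}
F_w(w^Tx)&=d\int_0^\infty\prod_{j=1}^d\Big(|\rho_j'|(1-\rho_j)^{d-1}\rho_j^{(d+1)x_j}\Big)^{1/d}d\beta\\
&\leq\prod_{j=1}^dP((d+1)x_j)^{-1/d}\leq\frac1n .
\end{align*}
Hence $w^Tx\geq B(w,n)$.

iii) The second inclusion follows from i) and the properties of $K(n,d)$ noted above. If $x\in K(n,d)$, then ii) and Theorem \ref{th_main} give
\[
w^T\Big(x+\frac{\mathbf 1}{d+1}\Big)\geq B(w,n)+\frac1{d+1}\geq A^*(w,n)
\]
for every weight vector. The first inclusion follows from Lemma \ref{lem_min}.
\end{proof}

The path in i) is a parametrisation by quantiles, as in the proof of the Brunn--Minkowski inequality by Henstock and Macbeath (1953). From i) we also obtain a valid surface of the form $\prod_i(x_i+a)=b$, and with it a lower bound that needs no integration.

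\begin{corollary}\label{cor_closed}
Let $k\geq0$ be the real solution of $\binom{k+d}{d}=n$. For every $a\geq1/2$, the centroid $m$ of any model of size $n$ satisfies
\[
\prod_{i=1}^d(m_i+a)\geq\Big(\frac k{d+1}+a\Big)^d .
\]
Consequently $A^*(w,n)\geq d\,g(w)\big(\frac k{d+1}+\frac12\big)-\frac12$.
\end{corollary}

\begin{proof}
Let $u_i=(d+1)(m_i+\frac12)$, let $u$ be the geometric mean of the $u_i$, and let $c_j=j-\frac{d+1}2$. Then $u_i>|c_j|$, and pairing $j$ with $d+1-j$ gives
\[
\big(d!\,P((d+1)m_i)\big)^2=\prod_{j=1}^d(u_i^2-c_j^2).
\]
Each $\log(u_i^2-c_j^2)$ is concave in $\log u_i$. By (\ref{eq_prod}) and Jensen's inequality, $n\leq P(u-\frac{d+1}2)$. So $u\geq k+\frac{d+1}2$, which is the case $a=1/2$. Larger values of $a$ follow because the geometric mean is superadditive. For the last claim, apply the inequality of arithmetic and geometric means to $w^Tm+\frac12=\sum_iw_i(m_i+\frac12)$.
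\end{proof}

The case $a=1$ with $k$ an integer is the exact minimum found in arXiv:2612.13339.

\subsection{Asymptotic rates}

\begin{corollary}\label{cor_rates}
\begin{enumerate}
\item[i)] Fix $d$. As $A_S\to\infty$, uniformly in $w$,
\[
A^*(w,n)=A_S-\frac12+\frac{d\,\|w\|^2}{24(d+1)A_S}\,(d-1+3\theta)+O(A_S^{-2})
\]
for some $\theta=\theta(w,n)\in[0,1]$.
\item[ii)] Let the weights be equal, and let $d\to\infty$ with $n^{1/d}\to q\in(1,\infty)$. Then $A^*(w,n)\to\mu$, where $\mu>0$ is the solution of $(1+\mu)^{1+\mu}\mu^{-\mu}=q$.
\end{enumerate}
\end{corollary}

\begin{proof}
i) Let $b=(d+1)(B+\frac12)/d$, so that $b>A_S$ by (\ref{eq_main1}). If $\beta$ has the gamma distribution with shape $d$ and rate $b$, the equation $F_w(B)=1/n$ reads
\[
\left(\frac{B+\frac12}{A_S}\right)^d=\mathrm E\prod_{j=1}^d\left(\frac{\sinh(\beta w_j/2)}{\beta w_j/2}\right)^{1-1/d}.
\]
The product equals $1+\frac{d-1}{24d}\beta^2\|w\|^2+O(\beta^4e^{\beta/2})$, uniformly in $w$ and $\beta>0$. The right side is therefore $1+(d^2-1)\|w\|^2/(24b^2)+O(b^{-4})$. In particular $b=\frac{d+1}dA_S(1+O(A_S^{-2}))$, and taking $d$th roots gives
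\[
B=A_S-\frac12+\frac{d(d-1)\|w\|^2}{24(d+1)A_S}+O(A_S^{-3}).
\]
By Theorem \ref{th_main}, $A^*-B=\theta d\|w\|^2/(8(d+1)A^*)$ for some $\theta\in[0,1]$, and $1/A^*=1/A_S+O(A_S^{-2})$.

ii) For $x>0$, the Riemann sums $\frac1d\log P((d+1)x)$ converge to
\[
\int_0^1\log(1+x/u)\,du=(1+x)\log(1+x)-x\log x .
\]
The sums and their limit are strictly increasing in $x$, so (\ref{eq_equal}) gives $B\to\mu$. By (\ref{eq_main1}), $A^*-B\to0$.
\end{proof}

In the setting of ii), the arXiv version of Berstein \textit{et al}.\ (2010) gives the Nyquist-like rate as $q/e$. That number is the limit of $A_S$, and the error in (\ref{eq_old}) does not vanish in the limit. For $n=4^d$, for instance, $A^*$ tends to $1$ while $A_S$ tends to $4/e\approx1.47$.

\section{Examples}\label{sec_ex}

\begin{example}
The table compares the intervals for equal weights, with endpoints rounded outwards. The new interval uses (\ref{eq_equal}) and the smaller of the upper bounds in (\ref{eq_main1}) and (\ref{eq_explicit}).
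\begin{center}\small
\begin{tabular}{rrcccc}
$d$&$n$&Bounds (\ref{eq_old})&Bounds (\ref{eq_classical})&Theorem \ref{th_main}&$A^*$\\ \hline
2&9&$[0.414,\,2.415]$&$[0.914,\,1.415]$&$[0.924,\,0.968]$&0.944\\
7&32&$[-0.307,\,1.694]$&$[0.193,\,0.694]$&$[0.239,\,0.293]$&0.246\\
100&176851&$[-0.576,\,1.425]$&$[-0.076,\,0.425]$&$[0.029,\,0.040]$&0.030
\end{tabular}
\end{center}
The last row is the full cubic model in $100$ factors. In the second row, the lower bound for the sum of the degrees is $ndB\approx53.5$. Berstein \textit{et al}.\ (2010) reach the same number by interpolation when comparing fractions of the $2^7$ design. The exact minimum is $55$.
\end{example}

\begin{example}
Up to exchange of coordinates, $CC(9,2)$ has six vertices. By (\ref{eq_prod}), the number $\sqrt{P(3m_1)P(3m_2)}$ is at least $9$ at each of them. Its values are
\[
\begin{array}{c|cccccc}
9m&(36,0)&(28,1)&(22,2)&(18,3)&(13,5)&(10,7)\\ \hline
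\text{value}&9.54&9.54&9.30&9.17&9.09&9.14
\end{array}
\]
so the surface stays close to the polytope even for very unbalanced models.
\end{example}

\section{Discussion}\label{sec_disc}

\subsection{Concave criteria and non-generic designs}

Let $f$ be concave on $\mathbb R^d_{\geq0}$ and nondecreasing in each coordinate. Its minimum over $\Pi(n,d)$ is attained at the centroid of a corner cut. By Theorem \ref{th_surface}, the least value of $f(m_L)$ for a generic design lies between the infima of $f(x)$ and of $f(x+\mathbf 1/(d+1))$ over $x\in K(n,d)$.

The lower bounds in this paper hold for all models, and so for all designs. The upper bounds require the design to identify a minimising corner cut. They can fail for structured designs such as two-level fractions, which we have not treated.

\subsection{Connection with the harmonic oscillator}

The operator $\frac12(-\Delta+\sum_iw_i^2x_i^2)$ has eigenvalues $w^T\alpha+\frac12$, so $A^*(w,n)+\frac12$ is the mean of its first $n$ eigenvalues. Theorem \ref{th_main} therefore bounds the deficit in the Lieb--Thirring inequality for this operator from both sides, in every dimension. The value of $\theta$ in Corollary \ref{cor_rates} depends on the arithmetic of the weights, and our method does not determine it. For fixed weights that question belongs to the asymptotic theory of Larson (2019) and Skriganov (2026).

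\section*{Appendix A: Proof of Lemma \ref{lem_elem}}

Let $y=s/(e^s-1)$ and $h(z)=z-1-\log z$. Since $ye^s=y+s$, we have $h(ye^s)=h(y)$. The function $h$ is convex, so $h(z)\leq h(y)$ on $[y,ye^s]$. (The number $e^{h(y)}$ is the ratio of Specht (1960).)

From $e^{-s}<y<1$ we get $h(y)<-\log y<s$. For the other bound put $v=s/2$ and average the two equal endpoint values:
\[
h(y)=\frac{h(y)+h(ye^s)}2=v\coth v-1+\log\frac{\sinh v}{v}.
\]
Comparison of Taylor coefficients shows that $v\cosh v\leq(1+v^2/3)\sinh v$, that is $\coth v-1/v\leq v/3$. Integrating this gives $\log(\sinh v/v)\leq v^2/6$. Hence $h(y)\leq v^2/3+v^2/6=s^2/8$. \qed

\section*{Appendix B: Sharpness of the constants in Theorem \ref{th_main}}

\emph{The term $1/(d+1)$.} Fix $d$ and $n$. Since $A^*\geq0$, the last inequality of (\ref{eq_main1}) gives $A^*-B>1/(d+1)-A_S$. When one weight tends to zero, $A_S\to0$, and so $A^*-B\to1/(d+1)$.

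In high dimension the constant is also approached with equal weights. For $n\leq d+1$ we then have $A^*=(n-1)/(nd)$. The number $k$ in (\ref{eq_equal}) satisfies $n=P(k)\geq1+k\sum_{j\leq d}1/j$, so $k\to0$ as $d\to\infty$ with $n$ fixed. Thus $(d+1)(A^*-B)\to1-1/n$, which is arbitrarily close to $1$.

\emph{The constant in (\ref{eq_main2}).} Fix $d$ and take equal weights, so that the right side of (\ref{eq_main2}) is $1/(8(d+1))$. For real $n\geq1$ let $k=P^{-1}(n)$ and
\[
\Psi(n)=\frac{d}{d+1}\,nk .
\]
For integer $n$ we have $\Psi(n)=ndB$, while $ndA^*$ is the sum of the degrees in a minimising model. The two agree when $n=P(r)$ for an integer $r$. Between $P(r)$ and $P(r+1)$ each new exponent has degree $r+1$, so $ndA^*$ is the linear interpolant of $\Psi$ on that interval.

Since $P$ is a polynomial of degree $d$,
\[
\Psi''(n)=\frac{d}{d+1}\cdot\frac{2-P(k)P''(k)/P'(k)^2}{P'(k)}\sim\frac1{P'(r)}
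\]
uniformly on the interval as $r\to\infty$. The length of the interval is asymptotic to $P'(r)$, which tends to infinity because $d\geq2$. At an integer $n$ nearest to its midpoint, the interpolation error is therefore
\[
nd\,(A^*-B)\sim\frac{P'(r)}8\sim\frac{nd}{8r}.
\]
As $A^*\sim r/(d+1)$, we conclude that $A^*(A^*-B)\to1/(8(d+1))$. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}

\item Alexeev, B., Barreto, K., Li, Y., Lichtman, J.~D., Price, L., Shah, J.~I., Tang, Q. and Tao, T. (2026). Primitive sets and von Mangoldt chains: Erd\H{o}s Problem \#1196 and beyond. arXiv:2605.00301.

\item Beged-Dov, A.~G. (1972). Lower and upper bounds for the number of lattice points in a simplex. \textit{SIAM J. Appl. Math.} 22, 106--108.

\item Berstein, Y., Maruri-Aguilar, H., Onn, S., Riccomagno, E. and Wynn, H. (2010). Minimal average degree aberration and the state polytope for experimental designs. \textit{Ann. Inst. Statist. Math.} 62, 673--698. arXiv:0808.3055.

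\item de la Bret\`eche, R. (1999). Preuve de la conjecture de Lieb--Thirring dans le cas des potentiels quadratiques strictement convexes. \textit{Ann. Inst. H. Poincar\'e Phys. Th\'eor.} 70, 369--380.

\item \textit{Extremal Riesz means and stability for lattice points in simplices} (2026). Preprint, arXiv:2612.13339.

\item Henstock, R. and Macbeath, A.~M. (1953). On the measure of sum-sets I. \textit{Proc. London Math. Soc.} (3) 3, 182--194.

\item Laptev, A. (1999). On the Lieb--Thirring conjecture for a class of potentials. \textit{Oper. Theory Adv. Appl.} 110, 227--234.

\item Larson, S. (2019). Maximizing Riesz means of anisotropic harmonic oscillators. \textit{Ark. Mat.} 57, 129--155. arXiv:1712.10247.

\item Margulis, G.~A. (1974). Probabilistic characteristics of graphs with large connectivity. \textit{Problemy Peredachi Informatsii} 10, 101--108.

\item Onn, S. and Sturmfels, B. (1999). Cutting corners. \textit{Adv. in Appl. Math.} 23, 29--48.

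\item Pistone, G. and Wynn, H.~P. (1996). Generalised confounding with Gr\"obner bases. \textit{Biometrika} 83, 653--666.

\item Russo, L. (1981). On the critical percolation probabilities. \textit{Z. Wahrsch. Verw. Gebiete} 56, 229--237.

\item Skriganov, M.~M. (2026). Integer points in a simplex and related Diophantine problems: Hardy--Littlewood asymptotics in higher dimensions. arXiv:2605.14446.

\item Specht, W. (1960). Zur Theorie der elementaren Mittel. \textit{Math. Z.} 74, 91--98.

\end{list}

\end{document}
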